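# The sharp last-iterate exponent of Bregman extragradient methods with smooth kernels for affine monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bregman extragradient method with golden ratio type averaging and constant parameters, of which mirror-prox is a special case. It is applied to affine monotone variational inequalities in $\mathbb R^d$ with a solution in the interior of the domain of the kernel. For every smooth, strongly convex Legendre kernel and every $\varepsilon>0$, under the usual step size restriction, the residual of the last iterate is $O(n^{-1/4+\varepsilon})$. The constant is uniform over all operators with a given Lipschitz bound, provided that a solution and the starting point lie in a fixed compact subset of the interior. We also construct one smooth kernel on $\mathbb R^{12}$ whose worst-case residual on bilinear games is at least $cn^{-1/4}$. Thus the optimal exponent for the class of smooth kernels is $1/4$ in every dimension $d\ge12$, half of the Euclidean exponent.

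*2020 Mathematics Subject Classification.* 47H05, 65K15, 90C33, 91A26.

*Key words and phrases.* variational inequalities, Bregman distance, mirror-prox, last iterate, bilinear games.

## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be closed and convex, and let $A$ be a monotone Lipschitz mapping. The associated variational inequality asks for $p\in\mathcal C$ with

$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in\mathcal C.\tag{1.1}$$

A basic example is a bilinear zero-sum game, for which $A$ is affine with a skew-symmetric linear part.

The classical algorithm for (1.1) is the extragradient method of Korpelevich [10],

$$y_n=P_{\mathcal C}(w_n-\gamma Aw_n),\qquad w_{n+1}=P_{\mathcal C}(w_n-\gamma Ay_n).$$

Tseng [20] dispensed with the second projection. Nemirovski's mirror-prox method [15] replaces the Euclidean distance by the Bregman distance of a kernel $f$. Malitsky [13] introduced golden ratio averaging, and Tam and Uteda [18] carried it over to Bregman distances. Wang, Zhang, Chen and Sunthrayuth [21] combined this averaging with a Bregman version of Tseng's method. For quasi-monotone problems with a dual solution in reflexive Banach spaces, they obtained

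$$\min_{n_*\le i\le n}\|y_i-w_i\|=O(n^{-1/2})\tag{1.2}$$

for some index $n_*$. Their rates for the iterates themselves require a form of strong pseudo-monotonicity. We ask what remains of (1.2), without such an assumption, when the minimum is removed.

For the Euclidean extragradient method on monotone problems nothing is lost. The last iterate has rate $n^{-1/2}$ by the work of Golowich et al. [8], Gorbunov et al. [9] and Cai et al. [6], and bilinear games show that this is sharp [8]. Those proofs show that a residual is monotone, or nearly so, along the iteration. This property is lost when the metric varies from point to point.

For other kernels, Azizian et al. [1] determined local rates under a second-order sufficiency condition. For optimistic methods in games, asymptotic convergence is proved in [16], and linear rates with game-dependent constants in [11, 22]. Cai et al. [4] showed that optimistic multiplicative weights has no uniform last-iterate rate, using games whose equilibria approach the boundary. Bounds for the best iterate or a random iterate appear in [5, 12]. These results do not determine the uniform last-iterate rate when the kernel is smooth and the boundary plays no role, even for bilinear games.

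We determine its exponent for affine monotone operators and constant parameters. Assume that a solution and the starting point lie in a fixed compact subset of the interior of $\operatorname{dom}f$.

- For every smooth, strongly convex Legendre kernel on $\mathbb R^d$, under the usual step size restriction, the last residual is at most $C_\varepsilon n^{-1/4+\varepsilon}$ (Theorem 3.1). The constant may depend on the kernel and on $d$, but it involves no condition number of $A$.
- There is one such kernel on $\mathbb R^{12}$ for which the worst-case last residual is at least $cn^{-1/4}$ (Theorem 4.1). In particular, the minimum in (1.2) cannot be removed.

The exponent arises from two square roots. Among the first $N/2$ iterates there is one with residual $O(N^{-1/2})$, and the residual stays of this size for about $\sqrt N$ steps. During these steps the method damps all oscillations of frequency well above $N^{-1/4}$. The main work is to show that they do not return. The example shows that an oscillation of frequency $N^{-1/4}$ can survive at a small amplitude and then be amplified.

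Several ideas come from other subjects. The freezing of fast oscillations is a theme of Hamiltonian perturbation theory [2]. We linearize about a low-frequency part as Bony does [3], and we use Widman's hole-filling argument [23]. The key estimate, (3.7), is a discrete form of the Manley–Rowe relations [14]. The example uses the Tavis–Cummings interaction [19], and is related to energy growth under slow modulation [7].

Section 2 collects the tools. Section 3 proves the upper bound and applies it to matrix games. Section 4 gives the example, and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the corresponding matrix norm, and $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z;\mathbb C^d)$ and of operators on it. A real matrix $S$ is *monotone* if $S+S^\top\succeq0$. For a sequence $x$, put $\Delta x_n=x_{n+1}-x_n$ and $\hat x(\xi)=\sum_nx_ne^{-in\xi}$. Frequencies belong to $\mathbb R/2\pi\mathbb Z$, and $|\xi|$ is the distance to $0$. The Fourier projection onto a set $\Xi$ of frequencies is $P_\Xi$.

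**Definition 2.1.** A *smooth kernel with modulus* $\kappa>0$ is a $\kappa$-strongly convex Legendre function $f:\mathbb R^d\to(-\infty,+\infty]$ that is $C^\infty$ on $\operatorname{int}\operatorname{dom}f$.

For such a kernel, $F:=f^*$ is finite everywhere and $\nabla F=(\nabla f)^{-1}$, see [17, Theorem 26.5]. By the inverse function theorem, $F$ is $C^\infty$, and its Hessian $H(u):=\nabla^2F(u)$ satisfies $0\prec H(u)\preceq\kappa^{-1}I$. We put $|z|_u^2=\langle H(u)z,z\rangle$.

**Lemma 2.1.** *Let $x$ be bounded, $\varphi$ smooth and $0<a,\mu\le1$. If $\Delta^lx=O(a\mu^l)$ for $1\le l\le k$, then the same bounds hold for the sequence $\varphi(x_n,\dots,x_{n+j})$, where $j$ is fixed.*

*Proof.* By enlarging the vector $x_n$ we may take $j=0$. Then $\Delta\varphi(x)_n=\varphi_1(x_n,x_{n+1})\Delta x_n$, where $\varphi_1$ is the average of $D\varphi$ over a segment. Use induction on $k$ and the Leibniz formula

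$$\Delta^l(bx)_n=\sum_{i=0}^l\binom li\Delta^ib_n\,\Delta^{l-i}x_{n+i}.\qquad\square$$

**Lemma 2.2.** *For $k\ge1$ and $0<\mu\le1$ there is a convolution operator $Q$ with the following properties, where $C$ depends only on $k$, and $0\le l\le k$.*

*(a) The term $(Qx)_n$ depends only on the $x_i$ with $n-C/\mu\le i\le n$, and $|(Qx)_n|\le C\mu^{-l}\max|\Delta^lx_i|$, the maximum being over these $i$.*

*(b) $\sup|\Delta^l(I-Q)x|\le C\mu^l\sup|x|$.*

*(c) The symbol satisfies $|\hat Q(\xi)|\le C\min\{1,(|\xi|/\mu)^k\}$ and $|1-\hat Q(\xi)|\le C(\mu/|\xi|)^k$.*

*Proof.* Let $\mathsf B$ average the last $m=\lceil1/\mu\rceil$ terms, and put $Q=(I-\mathsf B^k)^k$. The operator $I-\mathsf B$ is a backward difference followed by a convolution of $\ell^1$ norm at most $m$. This gives (a). The kernel of $\Delta\mathsf B$ has $\ell^1$ norm $2/m$, and $I-Q$ is $\mathsf B^k$ times a polynomial in $\mathsf B$. This gives (b). For (c), apply (a) and (b) to $x_n=e^{in\xi}$. $\square$

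**Definition 2.2.** A bounded matrix sequence $B$, acting on $\ell^2$ by multiplication, has *bandwidth* $\beta$ if $P_\Xi BP_{\Xi'}=0$ whenever $\operatorname{dist}(\Xi,\Xi')>\beta$.

**Lemma 2.3.** *Let $B$ be a bounded sequence of real matrices and $0<\beta\le1$.*

*(a) There is a real sequence $B^\flat$ of bandwidth $\beta$ with $\sup|B-B^\flat|\le C_k\beta^{-k}\sup|\Delta^kB|$.*

*(b) Suppose that $B$ has bandwidth $\beta$. Let $\Xi=[\lambda,2\pi-\lambda]$ with $\beta\le\lambda\le1$, and let $\varphi$ be a Lipschitz Fourier multiplier on $\Xi$. Then $\|[P_\Xi BP_\Xi,\varphi]\|\le8\beta\operatorname{Lip}(\varphi)\|B\|$.*

*Proof.* (a) Convolve $B$ with the kernel whose symbol is $\vartheta(\xi/\beta)$, where $\vartheta$ is smooth, even, supported in $(-1,1)$ and equal to $1$ near $0$. The kernel has sum $1$, all its higher moments vanish, and its $k$th absolute moment is $O(\beta^{-k})$. Newton's interpolation formula gives the estimate.

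(b) Divide $\Xi$ into consecutive intervals with lengths in $(\beta,2\beta]$. Then $P_\Xi BP_\Xi$ is block tridiagonal. Replace $\varphi$ on each interval by its value at the left endpoint. This changes the commutator by at most $4\beta\operatorname{Lip}(\varphi)\|B\|$. The new commutator has two nonzero block diagonals, each of norm at most $2\beta\operatorname{Lip}(\varphi)\|B\|$. $\square$

**Lemma 2.4.** *Let $0<\nu<\Omega$, and let $S$ be monotone with no singular value in $(\nu,\Omega)$. Then, for $x,x'\in\mathbb C^d$,*

$$|\langle Sx,x'\rangle|\le\nu|x||x'|+\Omega^{-1}|Sx||Sx'|+3\sqrt{\nu/\Omega}\,|Sx||x'|.$$

*Proof.* Write $x=x_-+x_+$ along the right singular subspaces for the singular values at most $\nu$ and at least $\Omega$, and do the same for $x'$. Then $|Sx_-|\le\nu|x|$ and $\Omega|x_+|\le|Sx_+|\le|Sx|$. The first two terms of the claimed bound control $\langle Sx_-,x'_-\rangle$ and $\langle Sx,x'_+\rangle$. With $S_0=(S+S^\top)/2$, the remaining term is

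$$\langle Sx_+,x'_-\rangle=2\langle S_0x_+,x'_-\rangle-\langle x_+,Sx'_-\rangle.$$

The Cauchy–Schwarz inequality for $S_0$ gives $|\langle S_0x_+,x'_-\rangle|^2\le\Omega^{-1}|Sx|^2\,\nu|x'|^2$. Finally, $|\langle x_+,Sx'_-\rangle|\le(\nu/\Omega)|Sx||x'|$. $\square$

## 3. Algorithm and convergence analysis

We work under the following conditions.

- $(A_1)$ $f$ is a smooth kernel with modulus $\kappa$, and $\mathcal C$ is the closure of $\operatorname{dom}f$.
- $(A_2)$ $Ax=M(x-p)$, where $M$ is monotone and $|M|\le L$.
- $(A_3)$ The step size satisfies $q:=\gamma L/\kappa<1$.
- $(A_4)$ The solution $p$ and the starting point $w_0$ lie in a compact set $K\subset\operatorname{int}\operatorname{dom}f$.

The matrix $M$ may be singular, so the solution need not be unique.

**Algorithm 1.**

**Initialization:** Choose $\gamma>0$, $\alpha\in[0,1)$, $t\in(0,1]$ and $x_0=w_{-1}\in\operatorname{int}\operatorname{dom}f$.

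**Iterative steps:** For $n\ge0$, compute:

*Step 1.* $w_n=\nabla f^*\big((1-\alpha)\nabla f(x_n)+\alpha\nabla f(w_{n-1})\big)$.

*Step 2.* $y_n=\nabla f^*\big(\nabla f(w_n)-\gamma Aw_n\big)$.

*Step 3.* $x_{n+1}=\nabla f^*\big(t\nabla f(y_n)+(1-t)\nabla f(w_n)-t\gamma(Ay_n-Aw_n)\big)$.

**Remark 3.1.** This is Algorithm 1 of [21] with constant parameters. Under $(A_1)$ its Bregman projection is the identity. With $u_n=\nabla f(w_n)$, $v_n=\nabla f(y_n)$ and $\tau=(1-\alpha)t\gamma\in(0,\gamma]$, it reads

$$v_n=u_n-\gamma Aw_n,\qquad u_{n+1}=u_n-\tau Ay_n.\tag{3.1}$$

The case $\tau=\gamma$ is mirror-prox.

We put $S=\tau M$. In this section $c$ and $C$ are positive constants that depend only on $f,K,L,\gamma,\tau$ and, where they occur, on $k$ and $\varepsilon$. The first lemma is the standard descent estimate, compare [21, Lemma 3.11].

**Lemma 3.1.** *Under $(A_1)$–$(A_4)$ we have $|u_n|+|v_n|\le C$, $\sum_n|\Delta u_n|^2\le C$ and $|\Delta u_{n+1}|\le C|\Delta u_n|$. The numbers $|\Delta u_n|$, $|Aw_n|$ and $|y_n-w_n|$ are comparable up to constant factors.*

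*Proof.* Since $|Ay_n-Aw_n|\le L|y_n-w_n|\le q|Aw_n|$, the numbers $|\Delta u_n|$ and $|Aw_n|$ are comparable. Also $|Aw_{n+1}|\le|Aw_n|+C|\Delta u_n|$.

Put $V(u)=F(u)-\langle p,u\rangle+f(p)\ge0$ and $u'=u_n-\gamma Ay_n$. The smoothness of $F$ and the strong convexity of $f$ give

$$V(u')\le V(v_n)+\gamma\langle y_n-p,Aw_n-Ay_n\rangle+\tfrac{\kappa q^2}2|y_n-w_n|^2,$$

$$V(u_n)\ge V(v_n)+\gamma\langle y_n-p,Aw_n\rangle+\tfrac\kappa2|y_n-w_n|^2.$$

We subtract, and use $\langle Ay_n,y_n-p\rangle\ge0$ and the convexity of $V$, to get

$$V(u_{n+1})\le V(u_n)-\frac{\tau\kappa(1-q^2)}{2\gamma}|y_n-w_n|^2.$$

As $f$ is bounded on a neighbourhood of $K$, we have $V(u)\ge c|u|-C$. Hence $u_n$ and $v_n$ are bounded. On bounded sets $H\succeq cI$, so $|y_n-w_n|\ge c|Aw_n|$. Summation finishes the proof. $\square$

**Lemma 3.2.** *There is a smooth map $\Psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, each of whose derivatives is bounded on bounded sets uniformly in $M$, such that*

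$$y_n=\Psi(u_n,\Delta u_n),\qquad\Delta u_n=-S(y_n-p),\qquad\Psi(u,0)=\nabla F(u).$$

*For $u$ in a bounded set, $G(u):=D_2\Psi(u,0)$ satisfies*

$$\langle G(u)\eta,\eta\rangle\ge\tfrac12|\eta|_u^2+c|\eta|^2.\tag{3.2}$$

*Proof.* The right side of

$$v=u+\tfrac\gamma\tau\eta+\gamma M(\nabla F(v)-\nabla F(u))$$

is a $q$-contraction in $v$. Its fixed point $v(u,\eta)$ is smooth, with uniform bounds, by the implicit function theorem. We have $v(u,0)=u$ and $v(u_n,\Delta u_n)=v_n$. Set $\Psi=\nabla F\circ v$. Then

$$G=\tfrac\gamma\tau H^{1/2}(I-B)^{-1}H^{1/2},\qquad B=\gamma H^{1/2}MH^{1/2},\qquad|B|\le q.$$

For $b=(I-B)a$ we have $\langle a,b\rangle-\frac12|b|^2=\frac12(|a|^2-|Ba|^2)\ge\frac{1-q}{2(1+q)}|b|^2$. This proves (3.2). $\square$

Let $(\bar H_n,\bar G_n)$ be the average of $D\Psi$ over the segment from $(u_n,\Delta u_n)$ to $(u_{n+1},\Delta u_{n+1})$. By Lemma 3.1,

$$\Delta y_n=\bar H_n\Delta u_n+\bar G_n\Delta^2u_n,\qquad|\bar H_n-H(u_n)|+|\bar G_n-G(u_n)|\le C|\Delta u_n|.\tag{3.3}$$

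**Lemma 3.3.** *Let $u$ lie in a fixed bounded set, and let $|u'-u|+|\tilde H-H(u)|+|\tilde G-G(u)|\le\rho$ with $\rho$ small. Then $|(I+S\tilde G)^{-1}|\le C$. If $z'-z=-S\big(\tilde Hz+\tilde G(z'-z)+e\big)$, then*

$$|z'|_{u'}^2+c|z'-z|^2\le(1+C\rho)|z|_u^2+C|e|^2.$$

*Proof.* The first claim follows from $\langle(I+S\tilde G)\eta,\tilde G\eta\rangle\ge c|\eta|^2$. For the second, write $\eta=z'-z=-Sx$, where $x=H(u)z+G(u)\eta+e'$ and $|e'|\le|e|+\rho(|z|+|\eta|)$. Monotonicity gives $\langle x,\eta\rangle\le0$. By (3.2),

$$\tfrac12\big(|z'|_u^2-|z|_u^2\big)=\langle H(u)z,\eta\rangle+\tfrac12|\eta|_u^2\le|e'||\eta|-c|\eta|^2.$$

Now use Young's inequality and $|z'|_{u'}^2\le(1+C\rho)|z'|_u^2$. $\square$

We next find a time interval on which the fast oscillations have been damped.

**Lemma 3.4.** *For each $k$ and all large $N$ there is an interval in $[0,N]$, of length at least $c\sqrt N$, on which*

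$$|\Delta^lu_n|\le CN^{-(l+1)/4},\qquad1\le l\le k.\tag{3.4}$$

*Proof.* By Lemma 3.1, $r_n:=|\Delta u_n|_{u_n}$ is at most $CN^{-1/2}$ for some $n\le N/2$. By (3.3) and Lemma 3.3, $r_{n+1}\le r_n+Cr_n^2$ as long as $r_n$ is small. Hence (3.4) holds for $l=1$ during the next $c\sqrt N$ steps.

Suppose that (3.4) holds for $l\le m$ on an interval of length comparable to $\sqrt N$. We discard a bounded number of its final indices. Lemma 2.1 gives $|\Delta^i\bar H|+|\Delta^i\bar G|\le CN^{-(i+1)/4}$ for $1\le i\le m$.

For $l\in\{m,m+1\}$, apply $\Delta^{l-1}$ to $\Delta^2u=-S(\bar H\Delta u+\bar G\Delta^2u)$. The Leibniz formula shows that $z=\Delta^lu$ satisfies

$$\Delta z=-S(\bar Hz+\bar G\Delta z+e),\qquad|e_n|\le CN^{-(l+2)/4}.$$

Here, in the terms containing $\Delta^i\bar G$ with $i\ge1$, we have bounded $|\Delta^{l-i+1}u|$ by $2\max|\Delta^{l-i}u|$. Lemma 3.3 now yields, for $a<b$ in the interval,

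$$|z_b|^2+\sum_{a\le n<b}|\Delta z_n|^2\le C|z_a|^2+CN^{-(l+1)/2}.\tag{3.5}$$

With $l=m$, this provides an index in the first half of the interval at which $|\Delta^{m+1}u|^2\le CN^{-(m+2)/2}$. With $l=m+1$, it extends that bound to the second half. This completes the induction. $\square$

The next lemma concerns linear equations on $\mathbb Z$. It says that slowly varying coefficients cannot sustain oscillations in or above a gap in the singular values of $S$.

**Lemma 3.5.** *Let $S$ be monotone with no singular value in $(\nu,\Omega)$. Let $\Gamma$ be large, and suppose that $0<\nu\le\beta$ and $\beta\Gamma^4\le\Omega\le1$. Let $H_n,G_n$ be real matrix sequences of bandwidth $\beta$, bounded by $C$, such that*

$$|H_n-H_n^\top|\le C\beta,\qquad\langle H_n\eta,\eta\rangle\ge c|\eta|^2,\qquad\langle(G_n-\tfrac12H_n)\eta,\eta\rangle\ge c|\eta|^2.$$

*Suppose that $z,x,e\in\ell^2$ satisfy $x=Hz+G\Delta z+e$ and $P_{\{|\xi|>\beta\}}(\Delta z+Sx)=0$. Then, for suitable constants $c',C'$ and with $\mathcal E=\|e\|+\exp(-c'\Gamma)\|z\|$,*

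$$\|P_{\{\beta\Gamma^2/2\le|\xi|\le\Omega/\Gamma^2\}}z\|\le C'\mathcal E,\tag{3.6}$$

$$\|P_{\{|\xi|\ge\beta\Gamma^2\}}z\|\le C'\mathcal E/\beta.\tag{3.7}$$

*Proof.* Let $\Xi_l$ be the closed $l\beta$-neighbourhood of the set in (3.6), and put $z^l=P_{\Xi_l}z$ and $x^l=P_{\Xi_l}x$. For $l\le\Gamma$ we have $\nu\Gamma\le|\xi|\le\Omega/\Gamma$ on $\Xi_l$, and $S\hat x=-(e^{i\xi}-1)\hat z$ there. Apply Lemma 2.4 with both vectors equal to $\hat x(\xi)$, divide by $|e^{i\xi}-1|$, and integrate. This gives

$$|\langle z^l,x^l\rangle|\le C\Gamma^{-1}\big(\|z^l\|^2+\|x^l\|^2\big).$$

On the other hand, the bandwidth assumption gives

$$x^l=P_{\Xi_l}(Hz^l+G\Delta z^l)+e^l,\qquad\|e^l\|\le C\|z^{l+1}-z^l\|+\|e\|.$$

Since $\|\Delta z^l\|\le\Gamma^{-1}\|z^l\|$, we obtain

$$\operatorname{Re}\langle z^l,x^l\rangle\ge c\|z^l\|^2-\|e^l\|\|z^l\|,\qquad\|x^l\|\le C\|z^l\|+\|e^l\|.$$

Therefore $\|z^l\|\le C\|e^l\|$, and by orthogonality

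$$\|z^l\|^2\le C_1\big(\|z^{l+1}\|^2-\|z^l\|^2+\|e\|^2\big).$$

Thus $\|z^l\|^2\le\frac{C_1}{1+C_1}\|z^{l+1}\|^2+\|e\|^2$. Iterating $\lfloor\Gamma\rfloor$ times proves (3.6).

For (3.7), put $\lambda=\beta\Gamma^2$ and $\Xi=[\lambda,2\pi-\lambda]$. On $\Xi$ consider the multipliers $\mathsf c=\cos(\xi/2)$ and $\mathsf s=2\sin(\xi/2)\ge\lambda/2$. Define $g$ by $\hat g=1_\Xi e^{i\xi/2}\hat z$. Then

$$P_\Xi\Delta z=i\mathsf sg,\qquad P_\Xi(z+\tfrac12\Delta z)=\mathsf cg.$$

Let $\mathcal H=P_\Xi HP_\Xi$ and $\mathcal G=P_\Xi(G-\frac12H)P_\Xi$. The frequencies outside $\Xi$ but within $\beta$ of it are covered by (3.6). Hence

$$P_\Xi x=\mathcal H\mathsf cg+i\mathcal G\mathsf sg+e',\qquad\|e'\|\le C\mathcal E.$$

On $\Xi$ we have $S\hat x=-i\mathsf s\hat g$. Since $S$ is monotone and $\mathsf s>0$, it follows that $\operatorname{Re}\langle i\hat g,\hat x\rangle\le0$ at each frequency. Consequently,

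$$\operatorname{Re}\langle g,\mathcal G\mathsf sg\rangle\le|\operatorname{Re}\langle ig,\mathcal H\mathsf cg\rangle|+C\mathcal E\|g\|.\tag{3.8}$$

By Lemma 2.3(b) and the near symmetry of $H$, the first term on the right is at most

$$\tfrac12\|\mathcal H\mathsf c-\mathsf c\mathcal H^*\|\,\|g\|^2\le C\beta\|g\|^2.$$

The Lipschitz constant of $\mathsf s^{1/2}$ on $\Xi$ is $O(\lambda^{-1/2})$, so the same lemma gives $\|\mathsf s^{-1/2}\mathcal G\mathsf s^{1/2}-\mathcal G\|\le C\beta/\lambda$. The left side of (3.8) is therefore at least $(c-C\Gamma^{-2})\|\mathsf s^{1/2}g\|^2$. For large $\Gamma$ we conclude that $\lambda\|g\|\le C\mathcal E$, which implies (3.7). $\square$

We now fix the scales. Given $0<\varepsilon<1/4$, put $\delta=\varepsilon/(4d+4)$ and $\Lambda=N^\delta$. One of the $d+1$ disjoint intervals $(N^{-1/4}\Lambda^{4i},N^{-1/4}\Lambda^{4i+4})$, $0\le i\le d$, contains no singular value of $S$. Call it $(\nu,\Omega)$, so that

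$$N^{-1/4}\le\nu,\qquad\Omega=\nu\Lambda^4\le N^{-1/4+\varepsilon}.$$

Set

$$J=\lceil12/\delta\rceil,\qquad\Gamma=\Lambda^{1/(4J+4)},\qquad\mu_j=\nu\Lambda^2\Gamma^{4j}\quad(0\le j\le J+1).$$

Then $\mu_{J+1}=\Omega/\Lambda$. Fix $k$, independent of $N$, with $\Gamma^{-k}\le N^{-100}$. Let $Q_j$ be the operator of Lemma 2.2 for $k$ and $\mu_j$.

By Lemma 3.4 there are $n_0<n_1<n_2\le N$, at mutual distances at least $c\sqrt N$, such that (3.4) holds on $[n_0,n_2]$. Lemma 2.2(a) gives

$$|(Q_ju)_n|\le CN^{-100}\qquad\text{for }n_0+CN^{1/4}\le n\le n_2.\tag{3.9}$$

Call an index $m\in[n_2,N+1]$ *slow* if $|\Delta u_n|\le\nu\Lambda$ for $n_0\le n<m$. Define

$$a_j(m)=\Big(\sum_{n=n_1}^m|(Q_ju)_n|^2\Big)^{1/2}.$$

**Lemma 3.6.** *If $N$ is large and $m>n_2$ is slow, then*

$$a_J(m)\le Ca_{J+1}(m)+CN^{-11},\tag{3.10}$$

$$a_{J+1}(m)\le CNa_J(m)^2+CN^{-18},\tag{3.11}$$

$$a_{J+1}(m)\le C\sqrt N\,a_J(m-1)+CN^{-18}.\tag{3.12}$$

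*Proof.* Fix $j\le J$. We linearize the iteration about its low-frequency part, extend the linearized equation to $\mathbb Z$, and apply Lemma 3.5.

*Step 1: linearization.* Let $\tilde u$ equal $u$ on $[n_0,m]$, extended by its endpoint values. Put $U=(I-Q_j)\tilde u$. By Lemma 2.2,

$$|\tilde u-U|\le C/\Lambda,\qquad|\Delta U|\le C\nu\Lambda,\qquad|\Delta^2U|\le C\mu_j\nu\Lambda,\qquad|\Delta^lU|\le C\mu_j^l\quad(l\le k),\tag{3.13}$$

and $U$ is constant after time $m+C/\mu_j$. Define

$$(H_n,G_n)=D\Psi(U_n,\Delta U_n),\qquad h_n=-\Delta U_n-S\big(\Psi(U_n,\Delta U_n)-p\big).$$

By Lemma 2.1, the $l$th differences of these sequences are $O(\mu_j^l)$ for $l\le k$. Moreover, $(H_n,G_n)$ is within $C|\Delta U_n|$ of $(H(U_n),G(U_n))$.

On $[n_1,m]$ put $z=u-U=Q_ju$. For $n_1\le n<m$, Taylor's formula gives

$$\Delta z_n+S(H_nz_n+G_n\Delta z_n+e_n)=h_n,\qquad|e_n|\le C(|z_n|^2+|z_{n+1}|^2).\tag{3.14}$$

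Set $e_n=0$ for all other $n$. Then

$$\|e\|\le C\min\{\Lambda^{-1}a_j(m),\,a_j(m)^2\}.\tag{3.15}$$

*Step 2: extension.* Choose a cutoff $0\le\chi\le1$ that equals $1$ on $[n_2,m]$, vanishes outside $(n_1,m+\sqrt N)$, and satisfies $\Delta^l\chi=O(N^{-l/2})$. Put $z_n=0$ for $n<n_1$. Continue $z$ beyond $m$ by solving the equation in (3.14) with right side $\chi_nh_n$. By Lemma 3.3 this is possible, and

$$|z_{n+1}|_{U_{n+1}}\le(1+C|\Delta U_n|)|z_n|_{U_n}+C\chi_n\qquad(n\ge m).$$

Since $\sum_{n\ge m}|\Delta U_n|\le C$, we have $|z_n|\le C\sqrt N$. Finally, multiply $z$ by the function that decreases linearly from $1$ to $0$ on $[m+N,m+N+N^{42}]$ and is constant on either side.

The resulting sequence, still called $z$, has finite support and $\|z\|\le CN^{22}$. With $x=Hz+G\Delta z+e$, it satisfies on all of $\mathbb Z$

$$\Delta z+Sx=\chi h+h',\qquad\|h'\|\le CN^{-20}.$$

Indeed, the linear cutoff contributes at most $C\sqrt N\,N^{-42}N^{21}$ to $\|h'\|$. At the left end, $z$ and $h$ are $O(N^{-100})$ on $[n_1,n_2)$, by (3.9) and (3.14).

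*Step 3: frequency estimates.* Put $\beta=\mu_j\Gamma$. The bound on $\Delta^k(\chi h)$ gives $\|P_{\{|\xi|>\beta\}}(\chi h)\|\le C\sqrt N\,\Gamma^{-k}$. Thus the equation $\Delta z'=P_{\{|\xi|>\beta\}}(\chi h+h')$ has a solution with $\|z'\|\le CN^{-19}$.

By Lemma 2.3(a), $H$ and $G$ are within $CN^{-100}$ of sequences of bandwidth $\beta$. By (3.2) and (3.13), these sequences satisfy the assumptions of Lemma 3.5. That lemma applies to $z-z'$ and $x$, with

$$\mathcal E\le\|e\|+CN^{-19}.$$

By Lemma 2.2(c), the symbol of $Q_{j+1}-Q_{J+1}$ is $O(N^{-100})$ outside the set in (3.6). The symbol of $Q_{J+1}$ is $O(N^{-100})$ outside the set in (3.7). Hence

$$\|(Q_{j+1}-Q_{J+1})z\|\le C(\|e\|+N^{-19}),\qquad\|Q_{J+1}z\|\le CN(\|e\|+N^{-19}).$$

For $i>j$ we have $Q_iU=O(N^{-100})$ by (3.13). As $Q_i$ uses only present and past terms, (3.9) shows that $Q_iu=Q_iz+O(N^{-100})$ on $[n_1,m]$. In view of (3.15), the second estimate with $j=J$ is (3.11), and the first gives

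$$a_{j+1}(m)\le a_{J+1}(m)+C\Lambda^{-1}a_j(m)+CN^{-19}.$$

We iterate this for $0\le j<J$. Since $a_0(m)\le C\sqrt N$ and $\Lambda^{-J}\le N^{-12}$, we obtain (3.10).

*Step 4: one further index.* By (3.1), $u_{n+1}=\mathcal T(u_n)$ for a map $\mathcal T$ with uniformly bounded derivatives on bounded sets. Take $j=J$ above. Lemmas 2.1 and 2.2 give $Q_{J+1}\mathcal T(U)=O(N^{-100})$. Therefore, for $n_1\le n\le m$,

$$|(Q_{J+1}u)_n|=|(Q_{J+1}\mathcal T(u))_{n-1}|\le Ca_J(m-1)+CN^{-100}.$$

This proves (3.12). $\square$

**Theorem 3.1.** *Assume $(A_1)$–$(A_4)$. For every $\varepsilon>0$ there is a constant $C=C(f,K,L,\gamma,\tau,\varepsilon)$ such that the iterates of Algorithm 1 satisfy*

$$|Aw_N|+|y_N-w_N|\le CN^{-1/4+\varepsilon},\qquad N\ge1.$$

*Proof.* By Lemma 3.1 we may assume that $N$ is large, and we may take $\varepsilon<1/4$. We prove by induction that every $m\in[n_2,N+1]$ is slow and satisfies $a_J(m)\le N^{-10}$. For $m=n_2$ this follows from (3.4) and (3.9).

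Suppose that it holds for some $m\le N$. By (3.13) with $j=J$,

$$|\Delta^2u_{m-2}|\le C\mu_J\nu\Lambda+4N^{-10}\le C\nu\Omega.$$

Put $\eta=\Delta u_{m-2}$, $x=y_{m-2}-p$ and $x'=\Delta y_{m-2}$. Then $Sx=-\eta$, $|x|\le C$ and $|Sx'|\le C\nu\Omega$. From (3.3),

$$|x'|\le C(|\eta|+\nu),\qquad\langle\eta,x'\rangle\ge c|\eta|^2-C\nu|\eta|.$$

Lemma 2.4 now gives

$$c|\eta|^2\le C\nu|\eta|+C\nu^2+C\Lambda^{-2}|\eta|^2.$$

Thus $|\eta|\le C\nu$. By Lemma 3.1, $|\Delta u_m|\le C\nu\le\nu\Lambda$, so $m+1$ is slow.

Inequalities (3.12) and (3.10) give $a_J(m+1)\le CN^{-19/2}$. Substituting this into (3.11) gives $a_{J+1}(m+1)\le CN^{-18}$. A second use of (3.10) gives $a_J(m+1)\le CN^{-11}\le N^{-10}$. No constant depends on $m$, so the induction is complete.

In particular $|\Delta u_N|\le\nu\Lambda\le N^{-1/4+\varepsilon}$, and Lemma 3.1 finishes the proof. $\square$

**Corollary 3.1.** *Consider a $d_1\times d_2$ zero-sum matrix game whose payoff matrix has spectral norm at most $L$. Suppose that it has an equilibrium in which every probability is at least $\vartheta>0$. Run entropic mirror-prox from the uniform strategies with a constant step size $0<\gamma<1/L$. For every $\varepsilon>0$, the duality gap of the $N$th iterate is at most $CN^{-1/4+\varepsilon}$, where $C$ depends only on $d_1,d_2,L,\gamma,\vartheta,\varepsilon$.*

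*Proof.* Identify the affine hull of the product of the two simplices isometrically with $\mathbb R^{d_1+d_2-2}$. There the negative entropy is a smooth kernel with modulus $1$. The tangential part $A$ of the game operator is affine, monotone and $L$-Lipschitz, and it vanishes at the given equilibrium. The duality gap at $w$ is $\max_{y\in\mathcal C}\langle Aw,w-y\rangle\le2|Aw|$. Apply Theorem 3.1. $\square$

## 4. A worst-case example

Identify $\mathbb R^{12}$ with $\mathbb C\times\mathbb C\times\mathbb C^4$, equipped with the real inner product. Write the dual variable as $u=(\zeta,\phi)$, where $\phi=(z,\psi)$. The coordinate $\zeta$ rotates slowly and serves as a clock. In each revolution, a small part of $|z|^2$ is moved to $\psi$. If the amplitude exceeds a threshold, a cubic interaction returns about $3/2$ times as much to $z$.

Let $T_0=\operatorname{diag}(\frac32,\frac12,-\frac12,-\frac32)$. Let $T_+$ have superdiagonal $(\sqrt3,2,\sqrt3)$ and no other nonzero entries, and put $T_-=T_+^*$. Then $[T_0,T_+]=T_+$ and $[T_+,T_-]=2T_0$. Define

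$$s=\psi^*T_0\psi,\qquad g=\psi^*T_+\psi,\qquad W(\phi)=\operatorname{Re}(zg).$$

The product $zg$ is invariant under the two groups of rotations

$$(z,\psi)\mapsto(z,e^{i\vartheta}\psi),\qquad(z,\psi)\mapsto(e^{i\vartheta}z,e^{i\vartheta T_0}\psi).\tag{4.1}$$

We have $\nabla W=(\bar g,(zT_++\bar zT_-)\psi)$, and the commutation relations give

$$D(zg)[-i\nabla W]=-i\big(|g|^2+2|z|^2s\big).\tag{4.2}$$

Let $X$ be the Hermitian matrix on $\mathbb C^5$ that interchanges $z$ and $\psi_1$ and annihilates the other coordinates.

**Example 4.1.** Let $R$ be a large absolute constant, fixed in Lemma 4.1. Choose smooth $2\pi$-periodic functions $B(\theta)$, with Hermitian values, and $\chi(\theta)\in[0,1]$ with the following properties.

1. On $[-2,1]$ we have $\chi=0$ and $B=I+b(\theta)X$. Here $b$ is supported in $(0,1)$, $0\le b\le\frac12$ and $\int b=\frac14$.
2. On $[1,2\pi]$ we have $B=\operatorname{diag}(1,B')$, where $B'$ is diagonal and $I\preceq B'\preceq2RI$. Wherever $\chi\ne0$, we have $B'=RI+T_0$.
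3. On $[1+R^{-2},3]$ we have $\chi=1$.

For $\zeta=|\zeta|e^{-i\theta}$ with $|\zeta|\ge\frac12$, put

$$F_0(\zeta,\phi)=\tfrac12|\zeta|^2+\tfrac12\langle B(\theta)\phi,\phi\rangle+\chi(\theta)W(\phi).$$

Extend $F_0$ smoothly to $|\zeta|<\frac12$ by convex interpolation of $(B,\chi)$ to $(I,0)$.

The Hessian of $F_0$ is positive definite where $\phi=0$. For small $r>0$ it is therefore positive definite on $\{\mathsf q\le4\}$, where $\mathsf q=|\zeta|^2/4+|\phi|^2/r^2$. Let $\eta_1$ be smooth, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Let $\eta_2$ be smooth and convex, zero on $[0,2]$, and affine with positive slope on $[3,\infty)$. For a large constant $C$, the Hessian of

$$F=\eta_1(\mathsf q)F_0+C\eta_2(\mathsf q)$$

lies between two positive multiples of the identity. Also $F=F_0$ on $\mathcal D=\{|\zeta|\le2,\ |\phi|\le r\}$. We take

$$f=F^*,\qquad K=\nabla F(\mathcal D).$$

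Then $f$ is a smooth kernel with domain $\mathbb R^{12}$ and Lipschitz gradient.

Fix $0<\tau\le\gamma$, and put $\varrho=R^{-1/2}$. For small $\omega>0$, let $\sigma=\tau(2\gamma-\tau)\omega^2$. Choose $\nu>0$ such that, as $\omega\to0$,

$$\tau\nu=(1+o(1))R\sigma,\qquad\frac{\omega}{4\nu}\in\arcsin\sqrt\varrho+2\pi\mathbb Z.\tag{4.3}$$

This is possible because $\omega/\sigma\to\infty$. We use the operator

$$A_\omega=i\operatorname{diag}(\nu,\omega,\omega,\omega,\omega,\omega).$$

As a real matrix it is skew-symmetric, and its only zero is $p=0\in K$. It is the operator of a bilinear game between the real and imaginary parts.

Below, constants in $O(\cdot)$ may depend on the kernel, $\gamma$ and $\tau$. Constants in $O_*(\cdot)$ are absolute. Let $\theta_n$ be the real lift of the clock angle along the iteration, and put

$$n_k=\lfloor2\pi k/(\tau\nu)\rfloor.$$

**Lemma 4.1.** *If $R$ is large enough, there are $a_*,C_0,C_1>0$ for which the following holds for all small $\omega$. Suppose that at time $n_k$*

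$$\big||\zeta|-1\big|\le\tfrac1{10},\qquad|\theta-2\pi k+1|\le\tfrac14,\qquad a:=|\phi|\le a_*.$$

*(a) On $[n_k,n_{k+1}]$ we have $|\phi|\le3a$. There $|\zeta|$ changes by at most $C_1(a^2+\omega^2)$, and $\theta_n-n\tau\nu$ changes by at most $C_1\omega^2$.*

*(b) At time $n_{k+1}$ we have $|\psi|\le a/R$.*

*(c) If also $a\ge C_0\omega$ and $|\psi|\le a/R$ at time $n_k$, then $|\phi|^2\ge(1+\varrho/4)a^2$ at time $n_{k+1}$.*

*Proof.* Subtract $2\pi k$ from the angle. We argue as long as $|\phi|\le3a$ and $\frac34\le|\zeta|\le\frac32$. The estimates below improve these bounds, so they hold throughout. The number of steps is at most $8/(R\sigma)$.

In this region $\nabla_\zeta F=\zeta(1+i\varpi)$, where $\varpi=O(|\phi|^2)$ is real. Expanding (3.1) and using $\nu=O(\omega^2)$, we find

$$\Delta\theta=\tau\nu+O(\nu^2),\qquad\Delta|\zeta|=O(\nu a^2+\nu^2),\tag{4.4}$$

$$\Delta\phi=-i\tau\omega(B\phi+\chi\nabla W)-\tau\gamma\omega^2B^2\phi+O\big(\omega^2a(a+\omega)\big),\tag{4.5}$$

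with $B$ and $\chi$ evaluated at $\theta_n$. Summing (4.4) proves the assertions on $\zeta$ and $\theta$ in (a).

*Steps with $\theta<1$.* For small $a_*$ and $\omega$, (4.5) gives $\phi_{n+1}=\exp(-i\tau\omega B(\theta_n))\phi_n+O_*(\sigma a)$. These unitary matrices commute. By (4.4), $\tau\omega\sum b(\theta_n)=\omega/(4\nu)+O(\omega)$. Hence (4.3) shows that, at the first index with $\theta\ge1$,

$$\phi=e^{i\vartheta}\exp\big(-i(\arcsin\sqrt\varrho)X\big)\phi_{n_k}+O_*(a/R)\tag{4.6}$$

for some real $\vartheta$.

*Steps with $\theta\ge1$.* Put $\mathsf m=|z|^2+s$. Since $B$ is diagonal and $W$ is invariant under (4.1), the first term of (4.5) changes neither $|\psi|^2$ nor $\mathsf m$ to first order. Keeping the second-order terms gives

$$\Delta|\psi|^2=-\sigma|B'\psi|^2+O\big(\omega^2a^2(a+\omega)\big),\tag{4.7}$$

$$\Delta\mathsf m=-\sigma|z|^2-\sigma\langle T_0B'\psi,B'\psi\rangle+O\big(\omega^2a^2(a+\omega)\big).\tag{4.8}$$

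For small $a_*$ and $\omega$, the absolute values of these errors sum to at most $R^{-4}a^2$.

The form $\mathsf m+\frac52|\psi|^2$ is diagonal with weights between $1$ and $4$. By (4.7) and (4.8), it is nonincreasing apart from the errors. Together with (4.6), this gives $|\phi|^2\le5a^2$ and completes (a).

Let $\mathcal I$ be the set of steps with $1+R^{-2}\le\theta<3$. It has at least $1.9/(R\sigma)$ elements, and $B'\succeq(R-\frac32)I$ on it. By (4.7), from the end of $\mathcal I$ onwards,

$$|\psi|^2\le9e^{-R}a^2+R^{-4}a^2\le2R^{-4}a^2.\tag{4.9}$$

This proves (b).

*The gain.* Under the assumptions of (c), formula (4.6) gives, at the first index with $\theta\ge1$,

$$|\psi|^2=\varrho a^2+O_*(a^2/R),\qquad\mathsf m=(1+\varrho/2)a^2+O_*(a^2/R).$$

Over the remaining steps, (4.7) and (4.8) then imply

$$|\psi|^2\le2\varrho a^2,\qquad\sigma\sum|B'\psi|^2\le2\varrho a^2,\qquad|z|^2=(1+O_*(\varrho))a^2.\tag{4.10}$$

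We now sum (4.8). Its first term contributes $O_*(a^2/R)$. So does its second term outside $\mathcal I$: there are only $O_*(R^{-3}\sigma^{-1})$ steps with $1\le\theta<1+R^{-2}$, and (4.9) applies after $\mathcal I$. On $\mathcal I$ we have $\langle T_0B'\psi,B'\psi\rangle=R^2s+O_*(R|\psi|^2)$. Therefore

$$\mathsf m_{n_{k+1}}=(1+\varrho/2)a^2-\sigma R^2\sum_{\mathcal I}s+O_*(a^2/R).\tag{4.11}$$

It remains to show that the last sum is small. On $\mathcal I$, formulas (4.1), (4.2) and (4.5) give

$$\Delta\operatorname{Im}(zg)=-\tau\omega\big(|g|^2+2|z|^2s\big)+O(\omega^2a^3).$$

The left side telescopes, so $\sum_{\mathcal I}(|g|^2+2|z|^2s)=O(a^3/\omega)$. By (4.10) and $|g|\le2|\psi|^2$, the summand equals $2a^2s+O_*(\varrho a^2|\psi|^2)$. Using (4.10) again, we obtain

$$\sigma R^2\sum_{\mathcal I}s=O_*(\varrho^2a^2)+O(\omega a).$$

If $C_0$ is large, this is $O_*(a^2/R)$. By (4.9) and (4.11), the final value of $|z|^2$ is $(1+\varrho/2+O_*(\varrho^2))a^2$. Choosing $R$ large proves (c). $\square$

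**Theorem 4.1.** *Let $f$ and $K$ be as in Example 4.1, and fix $L>0$, $\gamma>0$, $\alpha\in[0,1)$ and $t\in(0,1]$. There is $c>0$ with the following property. For every sufficiently large $N$ there are a skew-symmetric linear operator $A$ with $|A|\le L$ and a starting point $w_0\in K$ such that Algorithm 1 satisfies*

$$|Aw_N|\ge cN^{-1/4},\qquad|y_N-w_N|\ge cN^{-1/4}.$$

*Proof.* Use $A_\omega$, and start from $|\zeta|=1$, $\theta=-1$ and $\phi=(\lambda,0)$. Write $a_k(\lambda)=|\phi_{n_k}|$, and let $k_*=\lfloor c_1\omega^{-2}\rfloor$, where $c_1>0$ is small.

The function $\lambda\mapsto\max_{0\le k\le k_*}a_k(\lambda)$ is continuous. It vanishes at $\lambda=0$, because $\{\phi=0\}$ is invariant, and it is at least $\lambda$. We can therefore choose $\lambda\in[0,C_0\omega]$ so that

$$\max_{0\le k\le k_*}a_k=C_0\omega.$$

If $c_1C_1(C_0^2+1)\le1/40$, then induction and Lemma 4.1(a) verify the assumptions on the clock for all $k\le k_*$.

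Let the maximum be attained at $k$. If $k=0$, then $\psi_{n_k}=0$. Otherwise Lemma 4.1(b) gives $|\psi_{n_k}|\le a_{k-1}/R\le a_k/R$. In both cases Lemma 4.1(c) gives $a_{k+1}>a_k$. Hence $k=k_*$.

From this index on, the lemma yields

$$\sqrt{1+\varrho/4}\;a_k\le a_{k+1}\le3a_k$$

until $a_k$ enters $[a_*/3,a_*]$. This takes $O(\log(1/\omega))$ revolutions. During them, $|\zeta|$ changes by $O(a_*^2)+o(1)$, since the amplitudes grow geometrically, and $\theta_n-n\tau\nu$ changes by $o(1)$. After decreasing $a_*$ if necessary, the assumptions on the clock remain valid.

We have found a time $n\ge n_{k_*}\ge c_2\omega^{-4}$ at which $|\phi|\ge a_*/3$, $B=I$ and $\chi=0$. Thus $|A_\omega w_n|\ge\omega a_*/3$, and all earlier iterates lie in $K$.

Given $N$, take $\omega=(c_2/N)^{1/4}$, so that $n\ge N$. The recursion (3.1) is autonomous, so we may use $w_{n-N}$ as the new starting point. For large $N$ we have $|A_\omega|=\omega\le L$. This proves the first inequality. The second follows from $\nabla f(w_N)-\nabla f(y_N)=\gamma Aw_N$ and the Lipschitz continuity of $\nabla f$. $\square$

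**Remark 4.1.** Adding Euclidean coordinates gives the same lower bound in every dimension $d\ge12$. One can also give each player a separate kernel. Apply the algorithm to the game $\min_x\max_y\langle x,A_\omega y\rangle$ with kernel $f(x)+f(y)$. On the invariant set $x=y$ it reproduces the trajectory above.

## 5. Conclusions

We have studied Algorithm 1 with constant parameters on affine monotone problems with an interior solution. Under $(A_1)$–$(A_4)$, the results are as follows.

(i) Every smooth kernel has a uniform last-iterate rate $O(n^{-1/4+\varepsilon})$. The exponent does not depend on the dimension, and no error bound for the operator is needed.

(ii) For the class of smooth kernels, the exponent $1/4$ cannot be increased in any dimension $d\ge12$, even on bilinear games. The best iterate keeps the rate $O(n^{-1/2})$ by Lemma 3.1.

(iii) The upper bound covers entropic mirror-prox on matrix games that have an equilibrium bounded away from the boundary.

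We do not know whether the factor $n^\varepsilon$ can be removed, or what the exact exponent is for a particular kernel such as the entropy. The upper bound is not claimed for nonlinear operators, active constraints, variable step sizes or infinite-dimensional spaces.

## References

[1] Azizian, W.; Iutzeler, F.; Malick, J.; Mertikopoulos, P. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[2] Benettin, G.; Galgani, L.; Giorgilli, A. Realization of holonomic constraints and freezing of high frequency degrees of freedom in the light of classical perturbation theory. Part I. *Comm. Math. Phys.* **113** (1987), 87–103.

[3] Bony, J.-M. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* **14** (1981), 209–246.

[4] Cai, Y.; Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; Luo, H.; Zheng, W. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631.

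[5] Cai, Y.; Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; Luo, H.; Zheng, W. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825.

[6] Cai, Y.; Oikonomou, A.; Zheng, W. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.

[7] Gelfreich, V.; Turaev, D. Unbounded energy growth in Hamiltonian systems with a slowly varying parameter. *Comm. Math. Phys.* **283** (2008), 769–794.

[8] Golowich, N.; Pattathil, S.; Daskalakis, C.; Ozdaglar, A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057.

[9] Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.

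[10] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976), 747–756.

[11] Lazarsfeld, J.; Barakat, A.; Abernethy, J.; Muthukumar, V.; Piliouras, G.; Wibisono, A.; Ziani, J. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560.

[12] Lazarsfeld, J.; Barakat, A.; Piliouras, G.; Varvitsiotis, A.; Wibisono, A. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242.

[13] Malitsky, Y. Golden ratio algorithms for variational inequalities. *Math. Program.* **184** (2020), 383–410.

[14] Manley, J.M.; Rowe, H.E. Some general properties of nonlinear elements. Part I. General energy relations. *Proc. IRE* **44** (1956), 904–913.

[15] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15** (2004), 229–251.

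[16] Orabona, F. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.

[17] Rockafellar, R.T. *Convex analysis.* Princeton University Press: Princeton, 1970.

[18] Tam, M.K.; Uteda, D.J. Bregman-Golden Ratio algorithms for variational inequalities. *J. Optim. Theory Appl.* **199** (2023), 993–1021.

[19] Tavis, M.; Cummings, F.W. Exact solution for an $N$-molecule–radiation-field Hamiltonian. *Phys. Rev.* **170** (1968), 379–384.

[20] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[21] Wang, Z.-B.; Zhang, Z.-C.; Chen, Z.-Y.; Sunthrayuth, P. Convergence analysis of Bregman projection methods with a new extrapolation technique for solving variational inequalities in reflexive Banach spaces. *Carpathian J. Math.* **41** (2025), 913–936.

[22] Wei, C.-Y.; Lee, C.-W.; Zhang, M.; Luo, H. Linear last-iterate convergence in constrained saddle-point optimization. *International Conference on Learning Representations*, 2021.

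[23] Widman, K.-O. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** (1971), 299–308.
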